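\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}[section]
\newcommand{\pf}[1]{\par\vspace{3mm}\noindent\textbf{Proof of #1.}\ }
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=25pt\hangafter=1 }

\begin{document}

\begin{center}
{\bf\Large A Cauchy--Schwarz inequality for quantile regression and the range of the quantile correlation coefficient}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The least squares slopes of $Y$ on $X$ and of $X$ on $Y$ have product at most one. We determine what remains of this fact for the two quantile regression slopes $\beta_{2.1}(\tau)$ and $\beta_{1.2}(\tau)$, assuming only finite means and allowing control variables and arbitrary misspecification. At a single level it fails. The quantile correlation coefficient of Choi and Shin has the sharp bounds $-1$ and $\max(\tau,1-\tau)/\min(\tau,1-\tau)$, and the slopes can have opposite signs. After averaging over the levels it always holds:
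$$\Big|\int_0^1\beta_{2.1}(\tau)\,d\tau\int_0^1\beta_{1.2}(\tau)\,d\tau\Big|\le1 .$$
We find all pairs of weights for which such an inequality is valid. An average of the quantile correlation curve lies in $[-1,1]$ for every distribution if and only if it is a mixture of Winsorized means. In any dimension, the averaged quantile regressions for all choices of response minimize one common norm, and we describe the closure of the set of their coefficient matrices. The proofs rest on a convexity lemma that carries a case of Ball's theorem from log-concave weights to the largest possible class.

\section{Introduction}

The Pearson correlation coefficient $\rho$ can be read off two regressions. The product of the least squares slopes of $Y$ on $X$ and of $X$ on $Y$ is $\rho^2$, which is at most one by the Cauchy--Schwarz inequality. No linearity of the conditional means is needed. This is why $\rho$ has a fixed scale, and why predicting $Y$ from $X$ and then $X$ from $Y$ cannot amplify a disturbance.

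The linear quantile regression of Koenker and Bassett (1978) is also commonly fitted when its model does not hold. Angrist et al.\ (2006) and Carlier et al.\ (2017) explain what it then estimates for a fixed response. Much less is known about the relation between regressions with different responses. Choi and Shin (2018) brought this question up by proposing the signed geometric mean $\rho_\tau$ of the two $\tau$-quantile regression slopes as a measure of tail dependence. The coefficients of the same name in Li et al.\ (2015) and Zhang and Peng (2026) are Pearson correlations involving indicators, and are bounded by construction. For $\rho_\tau$, boundedness is a real question about quantile regression. Choi and Shin obtained $|\rho_\tau|\le1$ at the median and for negative slopes, proposed a sufficient condition on the residuals, and left the other cases open. We know of no other general bound.

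We first show that the bound is false at every level except the median. The failure is tied to the feature that $\rho_\tau$ is meant to measure. For nonnegative regularly varying pairs whose joint extremes occur in more than one direction, $\rho_\tau>1$ for all $\tau$ near one.

Our main result is that the Cauchy--Schwarz inequality survives for the whole quantile regression process. For every distribution with finite mean,
\begin{equation}\label{cs}
\Big|\int_0^1\beta_{2.1}(\tau)\,d\tau\int_0^1\beta_{1.2}(\tau)\,d\tau\Big|\le1,\qquad \Big|\int_0^1\rho_\tau\,d\tau\Big|\le1 .
\end{equation}
If all conditional quantiles are linear in both directions and the variances are finite, the averaged slopes are the least squares slopes, and the first inequality is the classical one. In general the fitted lines may cross, and their averages may be far from the least squares lines. The product in (\ref{cs}) can equal one while $\rho$ is nearly zero.

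Weighted averages of regression quantiles are the L-estimators of Koenker and Portnoy (1987). We determine exactly which weights can replace $d\tau$ in each of the two inequalities. The explanation is the same as for least squares, where every regression minimizes the variance: the averaged regressions all minimize a single norm, whichever variable is the response. To construct it we prove that a certain geometric mean is a convex function. For log-concave weights this step can also be deduced from a theorem of Ball (1988) in convex geometry, as explained in Section 3.1. The exact class of weights is much larger, and we treat it directly.

Section 2 deals with a single level. Section 3 contains the inequality and its consequences. Section 4 treats the sample versions, and Section 5 concludes. All proofs are in the Appendix.

\section{Quantile correlation coefficient at a single level}

\subsection{Definition and range}

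Let $X$ and $Y$ be random variables and let $Z$ be a possibly empty vector of controls. Unless stated otherwise, $(X,Y,Z)$ satisfies the following condition.

\vspace{2mm}\noindent\textbf{Condition A.} The random vector has finite mean, and its law is not concentrated on an affine hyperplane.\vspace{2mm}

Write $e^\pm=\max(\pm e,0)$ and $l_\tau(e)=\tau e^++(1-\tau)e^-$. For $0<\tau<1$, the minimal losses of the forward and reverse regressions are
$$f(\tau)=\min_{\alpha,\beta,\gamma}E\,l_\tau(Y-\alpha-\beta X-\gamma'Z),\qquad g(\tau)=\min_{\alpha,\beta,\gamma}E\,l_\tau(X-\alpha-\beta Y-\gamma'Z).$$
By Condition A both minima are attained and positive. Let $(\alpha_{2.1}(\tau),\beta_{2.1}(\tau))$ and $(\alpha_{1.2}(\tau),\beta_{1.2}(\tau))$ be the values of $(\alpha,\beta)$ at the two minimizers. If these are not unique, we take any Borel selection. All results hold for every selection.

\begin{defn}[Choi and Shin, 2018]
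The $\tau$-quantile correlation coefficient is
$\rho_\tau=\mathrm{sign}(\beta_{2.1}(\tau))\sqrt{\beta_{2.1}(\tau)\beta_{1.2}(\tau)}$ if the product is positive, and $\rho_\tau=0$ otherwise.
\end{defn}

Choi and Shin have no controls, and use the second clause only for their estimator.

\begin{thm}\label{range}
Let $k_\tau=\max(\tau,1-\tau)/\min(\tau,1-\tau)$. Then
$$-k_\tau\le\beta_{2.1}(\tau)\beta_{1.2}(\tau)\le k_\tau^2,\qquad -1\le\rho_\tau\le k_\tau .$$
All four bounds are sharp. Indeed, any two numbers in $(-1,k_\tau)$ with product different from one are the unique slopes at level $\tau$ of a three-point law of $(X,Y)$.
\end{thm}

Sharpness comes from the next example, which we also need in higher dimensions.

\begin{exam}[\textbf{Rare shocks}]\label{shock}
Let $B$ be a $d\times d$ matrix with zero diagonal such that $I-B$ is invertible. Let $u_1,\dots,u_d$ be the coordinate vectors and let $p\in[0,1]$. Let $\zeta$ equal each $u_i$ with probability $p\epsilon$, each $-u_i$ with probability $(1-p)\epsilon$, and $0$ otherwise. Define $V$ by $V=BV+\zeta$, and put $\tilde\tau=p\tau+(1-p)(1-\tau)$. Suppose that
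$$0<d\epsilon<\min(\tau,1-\tau),\qquad -1<B_{ij}<(1-\tilde\tau)/\tilde\tau\quad(i\ne j).$$
Then the $\tau$-quantile regression of each $V_j$ on the other coordinates has a unique solution, and its slopes are given by the $j$th row of $B$.
\end{exam}

Theorem 2.2 of the preprint of Choi and Shin (2018) asserts that the two slopes never have opposite signs. This is not correct. If $(X,Y)$ equals $(0,0)$, $(2,1)$, $(-1,2)$ with probabilities $3/5$, $1/5$, $1/5$, the median slopes are $1/2$ and $-1/2$. Also, for $\tau<1/2$ and $p=1$ the residuals in Example \ref{shock} are nonnegative, while $\rho_\tau$ may exceed one. So the residual condition in their Theorem 2.5(ii) is not sufficient with the sign as printed.

\subsection{Tail dependence}

Values above one also occur for standard heavy-tailed laws. A nonnegative pair is regularly varying if the measures $P\{(X,Y)/t\in\cdot\}/P(X+Y\ge t)$ converge vaguely on $[0,\infty)^2\setminus\{0\}$, as $t\to\infty$, to a nonzero homogeneous measure $\Lambda$. It is tail dependent if $\Lambda((0,\infty)^2)>0$.

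\begin{thm}\label{tail}
Let $(X,Y)$ be nonnegative, regularly varying and tail dependent, with no controls. Let $s_-$ and $s_+$ be the infimum and supremum of $y/x$ over the part of the support of $\Lambda$ in $(0,\infty)^2$. Then
$$\liminf_{\tau\to1}\rho_\tau\ge\sqrt{s_+/s_-}\in[1,\infty].$$
\end{thm}

\begin{exam}[\textbf{A bivariate Pareto law}]\label{pareto}
Let $P(X>x,Y>y)=(1+x+y)^{-\theta}$ for $x,y\ge0$, where $\theta>1$ (Mardia, 1962). Then $P(Y>y\mid X=x)=\{1+y/(1+x)\}^{-\theta-1}$. Both regressions are therefore correctly specified, and
$$\beta_{2.1}(\tau)=\beta_{1.2}(\tau)=\rho_\tau=(1-\tau)^{-1/(\theta+1)}-1 .$$
For $\theta=3$ we get $\rho_{0.95}\approx1.11$ and $\rho_{0.99}\approx2.16$. The curve is unbounded, but its integral is $1/\theta$, which approaches one just as the mean ceases to exist.
\end{exam}

\section{Averaged quantile correlation coefficient}

\subsection{The inequality}

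A \emph{weight} is a probability measure $\mu$ on $(0,1)$. We write $M$ for its distribution function and $\mu^*$ for its image under $\tau\mapsto1-\tau$. It is \emph{symmetric} if $\mu^*=\mu$. Let $o(t)=t/(1-t)$ denote the odds, with $o(1)=\infty$.

\begin{defn}
A weight is \emph{admissible} if $o(M(t))/o(t)$ is nondecreasing on $(0,1)$.
\end{defn}

The uniform weight and all point masses are admissible. So is the Winsorized weight $\omega_c$, $0\le c\le1/2$, which is the law of $\min\{\max(U,c),1-c\}$ for $U$ uniform on $(0,1)$. So is every weight with a log-concave density, including those of trimmed means; see the Appendix. If $\mu$ is admissible, so is $\mu^*$. An admissible weight has no gap in its support, which excludes finite grids of two or more levels.

\begin{thm}\label{main}
For two weights $\mu$ and $\nu$, the following are equivalent.

(i) Every $(X,Y,Z)$ satisfying Condition A obeys
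\begin{equation}\label{prod}
\int\beta_{2.1}(\tau)^+\,d\mu(\tau)\int\beta_{1.2}(\tau)^+\,d\nu(\tau)\le1 .
\end{equation}

(ii) Inequality (\ref{prod}) holds for all laws of $(X,Y)$ on three noncollinear points.

(iii) $\mu$ is admissible and $\nu=\mu^*$.

\noindent Moreover, let $\mu$ be admissible and symmetric, and put $\sigma_{2.1}=\exp\int\log f\,d\mu$ and $\sigma_{1.2}=\exp\int\log g\,d\mu$. Then both slopes are $\mu$-integrable, and
\begin{equation}\label{ratio}
\Big|\int\beta_{2.1}\,d\mu\Big|\le\frac{\sigma_{2.1}}{\sigma_{1.2}},\qquad\Big|\int\beta_{1.2}\,d\mu\Big|\le\frac{\sigma_{1.2}}{\sigma_{2.1}} .
\end{equation}
\end{thm}

For least squares, (\ref{ratio}) holds with the residual standard deviations. Their role is taken here by the geometric means of the minimal losses. The next example gives both the necessity of (iii) and a large family of equality cases.

\begin{exam}[\textbf{Zero-inflated rays}]\label{ray}
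Let $(p_1,\dots,p_k)$ and $(q_1,\dots,q_k)$, $k\ge2$, be positive probability vectors with partial sums $P_i$ and $Q_i$. Suppose that $s_i=q_i/p_i$ is strictly monotone, and let $0<\epsilon<\min_i\min(p_i,q_i)$. Let $(X,Y)$ equal $\pm(p_i,q_i)$ with probability $\epsilon$ for each $i$, and $(0,0)$ otherwise. The sign is $+$ if $s_i$ increases and $-$ if it decreases. Then
$$\beta_{2.1}(\tau)=s_i\quad(P_{i-1}<\tau<P_i),\qquad\beta_{1.2}(1-\tau)=1/s_i\quad(Q_{i-1}<\tau<Q_i).$$
Both slopes have integral one over $(0,1)$. For $p=(1-a,a)$ and $q=(a,1-a)$, the Pearson correlation tends to zero as $a\to0$.
\end{exam}

The sufficiency of (iii) rests on the following lemma.

\begin{lem}\label{convex}
Let $\mu$ be admissible, and let $\ell_1,\dots,\ell_n$ be affine functions that are positive on $(0,1)$. Then
$$\Phi(x)=\exp\int\log\max_{i\le n}\frac{x_i}{\ell_i(t)}\,d\mu(t)$$
is finite and convex on $(0,\infty)^n$.
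\end{lem}

A geometric mean of convex functions is usually not convex. When $\mu$ is log-concave, the lemma is a limiting case of known results. The function $F(x)=\mu\{t:x_i\le\ell_i(t)\text{ for all }i\}$ is then log-concave by Pr\'ekopa (1973). The theorem of Ball (1988), in the form for all $p>0$ in Gardner and Zhang (1998), shows that $\{\int_0^\infty pr^{p-1}F(rx)\,dr\}^{-1/p}$ is convex, and this tends to $\Phi(x)$ as $p\to0$. Bobkov (2010) extends Ball's theorem to convex measures, and Langharst (2026) extends it to negative exponents. These results assume some form of concavity. Admissibility is only a lower bound on the growth of $M$, and it permits irregular densities and atoms. It cannot be weakened, because the conclusion of the lemma for $\mu$ implies (\ref{prod}) with $\nu=\mu^*$.

We apply the lemma in a form that does not single out a response. Let the $d$-vector $V$ satisfy Condition A. For $\xi\in\mathbb R^d\setminus\{0\}$ put
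\begin{equation}\label{LN}
L_\xi(\tau)=\min\{E\,l_\tau(c'V-a):a\in\mathbb R,\ c'\xi=1\},\qquad N(\xi)=\exp\Big(-\int\log L_\xi\,d\mu\Big).
\end{equation}
Let $c_\xi(\tau)$ be a Borel selection of minimizing vectors $c$. Taking $\xi=u_i$ gives the quantile regression of $V_i$ on the other coordinates.

\begin{prop}\label{key}
If $\mu$ is admissible, then for all $\xi,\eta\ne0$,
$$\int\big(c_\xi(\tau)'\eta\big)^+\,d\mu(\tau)\le\frac{N(\eta)}{N(\xi)} .$$
\end{prop}

\subsection{Averages of the quantile correlation curve}

We can now say exactly which averages of $\rho_\tau$ have the range of a correlation coefficient.

\begin{thm}\label{wins}
For a weight $\mu$, the following are equivalent.

(i) $-1\le\int\rho_\tau\,d\mu(\tau)\le1$ for every $(X,Y,Z)$ satisfying Condition A.

(ii) $\mu$ is symmetric and $M(t)/t$ is nondecreasing on $(0,1/2)$.

(iii) $\mu$ is a mixture of the Winsorized weights $\omega_c$, $0\le c\le1/2$.

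\noindent If these fail, then $\int\rho_\tau\,d\mu>1$ for a four-point law of $(X,Y)$ with no controls.
\end{thm}

Thus the bounds
$$\Big|\,c\rho_c+\int_c^{1-c}\rho_\tau\,d\tau+c\rho_{1-c}\Big|\le1,\qquad0\le c\le1/2,$$
always hold, and they generate all bounds of this kind. The case $c=1/2$ is the median bound of Choi and Shin. The case $c=0$, where the end terms are omitted, is the second inequality in (\ref{cs}). Every symmetric unimodal weight qualifies, and no weight that treats the two tails differently does.

Write $\bar\beta_{2.1}$, $\bar\beta_{1.2}$ and $\bar\rho$ for the integrals with the uniform weight. The constant in (\ref{cs}) cannot be improved even for smooth laws, by Example \ref{pareto}. Equality, however, needs an atom or an exact linear relation.

\begin{thm}\label{strict}
Suppose that there are no controls, that $(X,Y)$ satisfies Condition A, and that its law has no atom. Then $|\bar\beta_{2.1}\bar\beta_{1.2}|<1$ and $|\bar\rho|<1$.
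\end{thm}

If $Y=a+bX$ with $b\ne0$ and $X$ nondegenerate, then $\rho_\tau=\mathrm{sign}(b)$. So for continuous variables with finite means, $\bar\rho$ lies in $[-1,1]$ and equals $\pm1$ exactly when the variables are linearly related.

One consequence concerns simulation from fitted conditional quantiles, as in the Gibbs sampler of Ali et al.\ (2016). The two fitted models are in general not the conditional laws of any joint distribution, so the usual argument for convergence does not apply. Let $U_1,U_1',U_2,U_2',\dots$ be independent uniform variables, independent of $X_0$, and put
$$Y_n=\alpha_{2.1}(U_n)+\beta_{2.1}(U_n)X_{n-1},\qquad X_n=\alpha_{1.2}(U_n')+\beta_{1.2}(U_n')Y_n .$$

\begin{cor}\label{gibbs}
Under the assumptions of Theorem \ref{strict}, suppose that neither slope changes sign as $\tau$ varies. Then the transition of $(X_n)$ contracts the Wasserstein distance $W_1$ by the factor $|\bar\beta_{2.1}\bar\beta_{1.2}|<1$. The chain has a unique stationary law with finite mean, and converges to it geometrically from every initial law with finite mean.
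\end{cor}

\subsection{Several variables}

For $i\neq j$, let $B_{ij}$ be the $\mu$-average of the coefficient of $V_j$ in the quantile regression of $V_i$ on all other coordinates. Put $B_{ii}=0$.

\begin{thm}\label{multi}
Let $\mu$ be admissible and symmetric, and let $d\ge2$.

(i) For every $V$ satisfying Condition A, $\|c\|_\mu=\sup_{\eta\ne0}c'\eta/N(\eta)$ is a norm on $\mathbb R^d$. For every $\xi\ne0$, the average $\int c_\xi\,d\mu$ minimizes $\|c\|_\mu$ subject to $c'\xi=1$, and the minimum is $\exp\int\log L_\xi\,d\mu$.

(ii) As the law of $V$ varies, the closure of the set of matrices $B$ consists exactly of the matrices with zero diagonal such that
\begin{equation}\label{cycle}
|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1}|\le1\quad\text{for all }k\ge2\text{ and all distinct }i_1,\dots,i_k .
\end{equation}
\end{thm}

So no cycle in a network of averaged quantile regressions has gain above one, and there is no further closed restriction. In particular, the positive semidefiniteness that constrains least squares partial correlations has no counterpart for $d\ge3$.

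\section{Estimation}

Let $\hat\beta_{2.1}(\tau)$, $\hat\beta_{1.2}(\tau)$ and $\hat\rho_\tau$ be computed from the empirical law of $n$ observations. Theorems \ref{main}, \ref{wins} and \ref{multi} apply to that law, so their bounds hold exactly in every sample that does not lie on a hyperplane. The uniform averages can be estimated without trimming the extreme levels.

\begin{thm}\label{cons}
Let the observations be stationary and ergodic, with a marginal law that satisfies Condition A and has unique regression coefficients for almost every $\tau$. Then, almost surely,
$$\int_0^1\big\{|\hat\beta_{2.1}(\tau)-\beta_{2.1}(\tau)|+|\hat\beta_{1.2}(\tau)-\beta_{1.2}(\tau)|+|\hat\rho_\tau-\rho_\tau|\big\}\,d\tau\to0 .$$
\end{thm}

\section{Conclusion}

At a level other than the median, the quantile correlation coefficient measures sensitivity but is not on the scale of a correlation. It can be nearly as large as the odds $k_\tau$, and tail dependence can drive it above one. Large values at some levels must be offset at others. The averaged slopes satisfy the Cauchy--Schwarz inequality for every distribution with finite mean, because they solve best approximation problems in one norm. The weights with this property are described by a monotone odds ratio, and the averages of $\rho_\tau$ that are always bounded by one are the mixtures of Winsorized means.

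\section*{Appendix - proofs}

We first collect some elementary facts. Each has a counterpart with $X$ and $Y$ exchanged. The letter $C$ denotes finite constants.

The function $f$ is a minimum of affine functions, so it is concave. Comparing $l_t$ with $l_{1/2}$ gives
\begin{equation}\label{fb}
2\min(t,1-t)f(1/2)\le f(t)\le2f(1/2).
\end{equation}
The same bounds hold for $L_\xi$, and for any affine function that is positive on $(0,1)$. In $f(t)\le tE(Y-a)^++E(Y-a)^-$, let $t\to0$ and then $a\to-\infty$. This gives $f(0+)=0$, and likewise $f(1-)=0$. Hence $f$ extends to an absolutely continuous function on $[0,1]$.

Let $e_\tau$ be the residual of the forward regression at level $\tau$. The affine function $t\mapsto E\,l_t(e_\tau)$ lies above $f$ and touches it at $\tau$. Wherever $f$ is differentiable, therefore,
\begin{equation}\label{tan}
E\,l_t(e_\tau)=f(\tau)+(t-\tau)f'(\tau),\qquad Ee_\tau=f'(\tau).
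\end{equation}
If $\beta_{2.1}(\tau)\ne0$, then $-e_\tau/\beta_{2.1}(\tau)$ is a competing residual in the reverse regression. Since $l_t$ is positively homogeneous and $l_t(-e)=l_{1-t}(e)$,
\begin{equation}\label{rev}
E\,l_t(e_\tau)\ge\beta_{2.1}(\tau)^+g(1-t)+\beta_{2.1}(\tau)^-g(t),\qquad0<t,\tau<1 .
\end{equation}
Taking $t=1/2$ gives
\begin{equation}\label{dom}
g(1/2)\,|\beta_{2.1}(\tau)|\le f(\tau)+(1/2-\tau)f'(\tau)\quad\text{a.e.}
\end{equation}
For $\tau\le\delta\le1/2$, concavity gives $f(\tau)\le2f(\delta)$. Integrating (\ref{dom}) by parts, and arguing in the same way near one, we get
\begin{equation}\label{ends}
\int_0^\delta|\beta_{2.1}|\,d\tau\le\frac{2f(\delta)}{g(1/2)},\qquad\int_{1-\delta}^1|\beta_{2.1}|\,d\tau\le\frac{2f(1-\delta)}{g(1/2)},\qquad0<\delta\le1/2 .
\end{equation}

\pf{the claim in Example \ref{shock}}
Zero is the unique $\tau$-quantile of every linear combination of $V$, so the optimal intercept is zero. Write $c=(I-B)'x$. Then $c'V=x'\zeta$ and $E\,l_\tau(c'V)=\epsilon\sum_il_{\tilde\tau}(x_i)$. Under the constraint $c_j=1$,
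$$1=x_j-\sum_{i\ne j}B_{ij}x_i\le\frac1{\tilde\tau}\sum_il_{\tilde\tau}(x_i).$$
Here we used $x_j\le l_{\tilde\tau}(x_j)/\tilde\tau$, and $-B_{ij}x_i<l_{\tilde\tau}(x_i)/\tilde\tau$ when $x_i\ne0$. Equality holds exactly for $x=u_j$. The optimal residual is therefore $\zeta_j=V_j-\sum_kB_{jk}V_k$. $\Box$

\pf{Theorem \ref{range}}
Since $l_{1-\tau}\ge l_\tau/k_\tau$, we have $g(1-\tau)\ge g(\tau)/k_\tau$. By (\ref{rev}) with $t=\tau$, the number $\beta_{2.1}(\tau)g(\tau)/f(\tau)$ lies in $[-1,k_\tau]$. So does $\beta_{1.2}(\tau)f(\tau)/g(\tau)$. This gives the four bounds. For sharpness use Example \ref{shock} with $d=2$, taking $p=1$ if $\tau\le1/2$ and $p=0$ otherwise. Then $(1-\tilde\tau)/\tilde\tau=k_\tau$. $\Box$

\pf{Theorem \ref{tail}}
Fix $0<s<s_+$ and put $W=Y-sX$. The support of $\Lambda$ is a cone, so the open set $\{x>1,\ y-sx>1\}$ has positive $\Lambda$-measure. Hence there is $c>0$ such that, for all large $t$,
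$$P(X>t,\ W>t)\ge cP(X+Y\ge t)>0 .$$
Let $q$ be a $\tau$-quantile of $W$; then $q\to\infty$ as $\tau\to1$. Choose a random variable $u$ with $1(W>q)\le u\le1(W\ge q)$ and $Eu=1-\tau$. Since $W\le X+Y$, for $\tau$ near one we have
$$E(uX)\ge cqP(X+Y\ge q)\ge cq(1-\tau)>(1-\tau)EX .$$
Thus $v=u-(1-\tau)$ satisfies $Ev=0$ and $E(vX)>0$. Also $l_\tau(e)\ge ve$ for every $e$, with equality for $e=W-q$. For any $b<s$ and any $a$,
$$E\,l_\tau(Y-a-bX)\ge E\{v(W-q)\}+(s-b)E(vX)>E\,l_\tau(Y-q-sX).$$
So $\beta_{2.1}(\tau)\ge s$, and $\liminf\beta_{2.1}(\tau)\ge s_+$. Exchanging the variables gives $\liminf\beta_{1.2}(\tau)\ge1/s_-$. $\Box$

\pf{the admissibility of log-concave weights}
Let $m$ be the density. Take $t$ in the interior of its support, and let $\theta$ be a supergradient of $\log m$ at $t$. Then $M(t)\le m(t)\int_0^te^{-\theta s}ds$ and $1-M(t)\le m(t)\int_0^{1-t}e^{\theta s}ds$. Since $z/(1-e^{-z})\ge1+z/2$ for all real $z$,
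$$\frac{m(t)}{M(t)}\ge\frac1t+\frac\theta2,\qquad\frac{m(t)}{1-M(t)}\ge\frac1{1-t}-\frac\theta2 .$$
Adding these shows that $\log o(M(t))-\log o(t)$ has a nonnegative derivative. $\Box$

\pf{Lemma \ref{convex}}
\emph{Step 1: regularization.} Let $\lambda=\log o$, and let $M^{-1}$ be the left-continuous quantile function. Take $0<u<u'<1$ and put $t_0=M^{-1}(u)$. If $t_0\le t<M^{-1}(u')$, then $u\le M(t_0)\le M(t)<u'$. Admissibility gives
$$\lambda(t)-\lambda(t_0)\le\lambda(M(t))-\lambda(M(t_0))\le\lambda(u')-\lambda(u).$$
Hence $\varphi=\lambda\circ M^{-1}\circ\lambda^{-1}$ is nondecreasing and $1$-Lipschitz on $\mathbb R$. As $\mu$ is the law of $\lambda^{-1}(\varphi(\lambda(U)))$, we get $\int|\lambda|\,d\mu<\infty$. By (\ref{fb}), $|\log\ell_i|\le C+|\lambda|$, so $\Phi$ is finite and positive. The same argument shows that $0<N(\xi)<\infty$ in (\ref{LN}).

For $0<\epsilon<1$ put
$$\varphi_\epsilon(z)=\epsilon z+\frac{1-\epsilon}\epsilon\int_z^{z+\epsilon}\varphi(y)\,dy .$$
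This function is $C^1$, with $\epsilon\le\varphi_\epsilon'\le1$ and $|\varphi_\epsilon(z)|\le C+|z|$, and it tends to $\varphi$ as $\epsilon\to0$. The corresponding functions $\Phi$ converge pointwise by dominated convergence. We may therefore replace $\varphi$ by $\varphi_\epsilon$. Then $\mu$ has a continuous density $m$, we have $0<M<1$ on $(0,1)$, and $\lambda\circ M-\lambda$ is nondecreasing. That is,
$$M(t)\{1-M(t)\}\le m(t)\,t(1-t),\qquad|\lambda(M(t))-\lambda(M(t'))|\ge|\lambda(t)-\lambda(t')| .$$
The Brownian bridge kernel can be written as
$$G(t,t')=\min(t,t')-tt'=\sqrt{t(1-t)\,t'(1-t')}\;e^{-|\lambda(t)-\lambda(t')|/2}.$$
The two preceding inequalities therefore give
\begin{equation}\label{kernel}
G(M(t),M(t'))\le\sqrt{m(t)m(t')}\;G(t,t').
\end{equation}
By adding small positive affine functions to the $\ell_i$ and passing to the limit again, we may also assume that no two $\ell_i$ are proportional.

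\emph{Step 2: the second derivative.} Let $x(s)=x+sy$ run over a compact segment in $(0,\infty)^n$. Put
$$h(t)=\min_i\frac{\ell_i(t)}{x_i(s)},\qquad w_i=\frac{y_i}{x_i(s)},\qquad H(s)=\log\Phi(x(s))=-\int\log h\,d\mu .$$
For each $s$, the minimizing index is unique except at finitely many $t$. Let $\pi_i$ be the $\mu$-measure of the set on which it equals $i$. By dominated convergence $H$ is $C^1$, with $H'=\sum_i\pi_iw_i$.

The ordered list of indices of the affine pieces of $h$ on $(0,1)$ is determined by the signs of finitely many polynomials in $s$. After removing finitely many values of $s$, it is therefore constant on each remaining interval. Since $e^H$ is $C^1$, it suffices to prove $H''+H'^2\ge0$ on such an interval.

Relabel the indices in the list as $0,\dots,k$, from left to right. The break points $0<t_1<\dots<t_k<1$ of $h$ are smooth in $s$. Put
$$\kappa_j=h'(t_j-)-h'(t_j+)>0,\qquad\delta_j=w_j-w_{j-1},\qquad m_j=m(t_j).$$
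Differentiating $\ell_{j-1}(t_j)/x_{j-1}(s)=\ell_j(t_j)/x_j(s)$ in $s$ gives $dt_j/ds=-h(t_j)\delta_j/\kappa_j$. Also $dw_i/ds=-w_i^2$, and $\sum_iw_i\,d\pi_i/ds=-\sum_jm_j\delta_j\,dt_j/ds$. Hence
\begin{equation}\label{hess}
H''+H'^2=\sum_j\frac{m_jh(t_j)\delta_j^2}{\kappa_j}-\Big\{\sum_i\pi_iw_i^2-\Big(\sum_i\pi_iw_i\Big)^2\Big\}.
\end{equation}

\emph{Step 3: its sign.} The term in braces is the variance of $w_k-\sum_j\delta_j1(T\le t_j)$, where $T$ has law $\mu$. It equals $\sum_{i,j}G(M(t_i),M(t_j))\delta_i\delta_j$. On the other hand,
$$h(t)=(1-t)h(0)+th(1)+\sum_i\kappa_iG(t_i,t),\qquad h(0),h(1)\ge0 .$$
We insert this in the first sum in (\ref{hess}), pair the terms $(i,j)$ and $(j,i)$ by the arithmetic-geometric mean inequality, and apply (\ref{kernel}):
\begin{align*}
\sum_j\frac{m_jh(t_j)\delta_j^2}{\kappa_j}&\ge\sum_{i,j}G(t_i,t_j)\frac{\kappa_i}{\kappa_j}m_j\delta_j^2\ge\sum_{i,j}G(t_i,t_j)\sqrt{m_im_j}\,|\delta_i\delta_j|\\
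&\ge\sum_{i,j}G(M(t_i),M(t_j))\,|\delta_i\delta_j| .
\end{align*}
So (\ref{hess}) is nonnegative. $\Box$

\pf{Proposition \ref{key}}
For $r=(a,c)\ne0$ put $\ell_r(t)=E\,l_t(c'V-a)$. This is affine in $t$, and it is positive on $(0,1)$ by Condition A. By homogeneity,
$$1/L_\xi(t)=\sup_{|r|=1}(c'\xi)^+/\ell_r(t).$$
Let $r_i=(a_i,c_i)$, $i\ge1$, be dense in the unit sphere. Let $\Phi_n$ be the function of Lemma \ref{convex} for $\ell_{r_1},\dots,\ell_{r_n}$. It is convex and homogeneous of degree one, hence subadditive. By monotone convergence this extends to $[0,\infty)^n$. With $x_i=(c_i'\xi)^+$, $y_i=(c_i'\eta)^+$ and $s>0$,
$$\Phi_n(x+sy)\le\Phi_n(x)+s\Phi_n(y)\le N(\xi)+sN(\eta).$$
As $n\to\infty$, the maximum inside $\Phi_n(x+sy)$ increases to
$$\sup_{r\ne0}\frac{(c'\xi)^++s(c'\eta)^+}{\ell_r(t)}\ge\frac{1+s(c_\xi(t)'\eta)^+}{L_\xi(t)} .$$
Its logarithm is integrable as soon as some $x_i$ is positive. Monotone convergence therefore gives
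$$\int\log\{1+s(c_\xi(t)'\eta)^+\}\,d\mu(t)\le\log\{1+sN(\eta)/N(\xi)\}.$$
Divide by $s$, let $s\to0$, and use Fatou's lemma. $\Box$

\pf{the claim in Example \ref{ray}}
Let $U$ be uniform. Given $U\in(P_{j-1},P_j)$, let $(X,Y)$ be $\pm(p_j,q_j)$ with probability $\epsilon/p_j$, and $(0,0)$ otherwise. This produces the stated law, and $E(X\mid U)$ is constant. So $v=\tau-1(U<\tau)$ satisfies $Ev=E(vX)=0$. For every residual $e=Y-a-bX$,
$$E\,l_\tau(e)\ge E(ve)=E(vY).$$
Equality holds exactly when, almost surely, $e\le0$ on $\{U<\tau\}$ and $e\ge0$ on $\{U>\tau\}$. If $P_{i-1}<\tau<P_i$, the origin and the $i$th point each occur with positive probability on both events. Equality then forces $e=Y-s_iX$. This residual does have the required signs, since it equals $(s_j-s_i)X$ when $U\in(P_{j-1},P_j)$. For the reverse regression, exchange $p$ and $q$ and reverse the order of the indices. $\Box$

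\pf{Theorem \ref{main}}
Let $\mu$ be admissible. Apply Proposition \ref{key} to $V=(X,Y,Z)$ with $\xi=u_2$ and $\eta=\mp u_1$. Since $L_{u_2}=f$, $L_{u_1}=g$ and $L_{-u_1}(t)=g(1-t)$,
\begin{equation}\label{pm}
\int\beta_{2.1}^+\,d\mu\le\exp\int\log\frac{f(t)}{g(1-t)}\,d\mu(t),\qquad\int\beta_{2.1}^-\,d\mu\le\exp\int\log\frac{f(t)}{g(t)}\,d\mu(t).
\end{equation}
Exchange $X$ and $Y$ in the first inequality and replace $\mu$ by $\mu^*$. Its right side is then replaced by the reciprocal, so (iii) implies (i). For symmetric $\mu$, both right sides in (\ref{pm}) equal $\sigma_{2.1}/\sigma_{1.2}$, which gives (\ref{ratio}). Clearly (i) implies (ii).

Assume (ii), and let $F$ be the distribution function of $\nu^*$. Use Example \ref{ray} with $p=(a,1-a)$ and $q=(b,1-b)$, where $a\ne b$ are continuity points of both $M$ and $F$. With $r=s_1/s_2=o(b)/o(a)$, inequality (\ref{prod}) reads
$$\{rM(a)+1-M(a)\}\{F(b)/r+1-F(b)\}\le1 .$$
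This is equivalent to
$$(b-a)\big[\,o(b)M(a)\{1-F(b)\}-o(a)\{1-M(a)\}F(b)\,\big]\le0 .$$
Letting $b$ tend to $a$ from either side gives $F(a)=M(a)$. Hence $\nu=\mu^*$. For $a<b$ the inequality now says that $o(M(a))/o(a)\le o(M(b))/o(b)$. By right continuity this holds for all $a<b$, so $\mu$ is admissible. $\Box$

\pf{Theorem \ref{wins}}
The weight $\omega_c$ is admissible and symmetric. Since $\rho_\tau^+=(\beta_{2.1}^+\beta_{1.2}^+)^{1/2}$, Theorem \ref{main} gives
$$\int\rho_\tau^+\,d\omega_c\le\Big(\int\beta_{2.1}^+\,d\omega_c\int\beta_{1.2}^+\,d\omega_c\Big)^{1/2}\le1 .$$
This passes to mixtures, and $\rho_\tau\ge-1$ by Theorem \ref{range}. So (iii) implies (i).

Assume the upper bound in (i) for four-point laws, and let $M^*$ be the distribution function of $\mu^*$. Take distinct $a,b\in(0,1/2)$ at which $M$ and $M^*$ are continuous. Use Example \ref{ray} with $p=(b,1-a-b,a)$ and $q=(a,1-a-b,b)$. Both slopes, and hence $\rho_\tau$, equal $a/b$ on $(0,b)$, one on $(b,1-a)$, and $b/a$ on $(1-a,1)$. Therefore
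$$0\ge\int\rho_\tau\,d\mu-1=(b-a)\Big\{\frac{M^*(a)}a-\frac{M(b)}b\Big\}.$$
Letting $b$ tend to $a$ from either side shows that $M^*=M$ on $(0,1/2)$. So $\mu$ is symmetric, and the same inequality shows that $M(t)/t$ is nondecreasing there. This is (ii).

Assume (ii). Symmetry gives $M(1/2-)\le1/2$, so $M(t)/t\le1$ on $(0,1/2)$. There is thus a probability measure $\pi$ on $[0,1/2]$ with $\pi([0,t])=M(t)/t$ for $0<t<1/2$. For such $t$ we have $\omega_c((0,t])=t\,1(c\le t)$. The symmetric weights $\mu$ and $\int\omega_c\,d\pi(c)$ therefore agree on $(0,1/2)$, and so they are equal. $\Box$

\pf{Theorem \ref{strict}}
Let $\sigma_{2.1}$ and $\sigma_{1.2}$ refer to the uniform weight. We show that
$$S:=\int_0^1\beta_{2.1}^+\,d\tau<\sigma_{2.1}/\sigma_{1.2}.$$
Replacing $X$ by $-X$ gives the same strict bound for $\beta_{2.1}^-$. The theorem then follows from the corresponding bounds for $\beta_{1.2}^\pm$ and from $\int\rho_\tau^\pm\le(\int\beta_{2.1}^\pm\int\beta_{1.2}^\pm)^{1/2}$. By (\ref{pm}), it is enough to derive a contradiction from $S=\sigma_{2.1}/\sigma_{1.2}$.

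\emph{Step 1: equality makes the forward lines optimal in the reverse regression.} Put
$$\psi(\tau)=\frac1S\int_0^\tau\beta_{2.1}(t)^+\,dt,\qquad R(\tau)=\frac{E\,l_{\psi(\tau)}(e_\tau)}{f(\tau)}\ge0 .$$
By (\ref{tan}), $R=1+(\psi-\tau)f'/f$ a.e. By (\ref{fb}), (\ref{dom}) and (\ref{ends}), we have $|\psi-\tau|\le Cf$ and $\psi'\le C(f+|f'|)$. Hence $R$ and $\psi'\log f$ are integrable, and $(\psi-\tau)\log f$ vanishes at both ends of $(0,1)$. Integration by parts gives
\begin{equation}\label{parts}
\int_0^1(R-\psi')\,d\tau=\int_0^1(1-\psi')\log f\,d\tau .
\end{equation}
Almost everywhere on $\{\psi'>0\}$ we have $0<\psi<1$, and (\ref{rev}) with $t=\psi(\tau)$ says that $S\psi'g(1-\psi)\le fR$. Therefore
\begin{equation}\label{chain}
\psi'\log\frac{S\,g(1-\psi)}f\le\psi'\log\frac R{\psi'}\le R-\psi'\quad\text{a.e.},
\end{equation}
where the first two expressions are read as zero when $\psi'=0$. The left side has integral $\log(S\sigma_{1.2})-\int\psi'\log f$. By (\ref{parts}), the right side has integral $\log\sigma_{2.1}-\int\psi'\log f$. These are equal, so equality holds a.e.\ throughout (\ref{chain}).

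Let $J$ be the open interval on which $0<\psi<1$. There $R>0$, so $\psi'=R>0$ a.e.\ on $J$. For $\tau\in J$, call a line with residual $e=Y-a-bX$, $b>0$, \emph{common at $\tau$} if
\begin{equation}\label{common}
E\,l_\tau(e)\le f(\tau),\qquad E\,l_{\psi(\tau)}(e)\le b\,g(1-\psi(\tau)).
\end{equation}
The opposite inequalities always hold. We have shown that a common line exists for almost every $\tau\in J$. For fixed $\tau$, the pairs $(a,b)$ of common lines form a convex set.

\emph{Step 2: common lines carry mass.} Let a line be common at $\tau$, and put $D=\{e=0\}$ and $v=\tau-1(e<0)$. For integrable $W$, the right derivative of $s\mapsto E\,l_\tau(e+sW)$ at zero is $E(vW)+E(W^-1_D)$. By the first condition in (\ref{common}), it is nonnegative when $W$ is affine in $X$. Hence
$$|E(vW)|\le E(|W|1_D)$$
for $W=1$ and $W=X-EX$. By the second condition, $W=0$ minimizes $E\,l_{\psi(\tau)}(e+W)$ over all $W$ affine in $Y$. Changing $v$ by a constant does not alter $E(vW)$ when $EW=0$, so the same bound holds for $W=Y-EY$. It follows that
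$$f(\tau)=E(ve)\le E\big\{(|Y-EY|+b|X-EX|+|Ee|)1_D\big\}.$$
Here $b\le f(\tau)/g(1-\tau)$ and $|Ee|\le f(\tau)/\min(\tau,1-\tau)$. Since $X$ and $Y$ are integrable, $P(D)$ is bounded away from zero as $\tau$ ranges over a compact interval $K\subset J$.

\emph{Step 3: there is only one common line.} Let $K$ have positive length. The law has no atom, so distinct lines meet in a null set. By Step 2, only finitely many lines are common at some point of $K$. For each of them, the set of $\tau\in K$ at which it is common is closed. These sets cover almost all of $K$, and hence all of it. They are disjoint, since two lines common at the same $\tau$ would give infinitely many by convexity. As $K$ is connected, there is exactly one such line.

Letting $K$ increase to $J$, we find one line that is common at every $\tau\in J$. Since $\psi(J)=(0,1)$, it satisfies $b\,g(1-t)=E\,l_t(e)$ for all $t\in(0,1)$. Thus $g$ is affine. This is impossible, because $g>0$ and $g(0+)=g(1-)=0$. $\Box$

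\pf{Corollary \ref{gibbs}}
The slopes are integrable by Theorem \ref{main}. By (\ref{tan}), $\alpha_{2.1}=EY-\beta_{2.1}EX-f'$ a.e., so $\alpha_{2.1}$ is integrable, and so is $\alpha_{1.2}$. The transition therefore preserves the laws with finite mean. Two chains driven by the same uniform variables satisfy
$$E|X_1-\tilde X_1|=\int_0^1|\beta_{2.1}|\,d\tau\int_0^1|\beta_{1.2}|\,d\tau\;E|X_0-\tilde X_0|=|\bar\beta_{2.1}\bar\beta_{1.2}|\,E|X_0-\tilde X_0| .$$
The factor is less than one by Theorem \ref{strict}. Banach's fixed point theorem for the complete metric $W_1$ finishes the proof. $\Box$

\pf{Theorem \ref{multi}}
(i) The function $N$ is positive and homogeneous of degree one. It is even, because $L_{-\eta}(t)=L_\eta(1-t)$ and $\mu$ is symmetric. For $|\eta|=1$, the choice $(a,c)=(0,\eta)$ gives $L_\eta\le E|V|$, so $N(\eta)\ge1/E|V|$. Hence $\|\cdot\|_\mu$ is a norm. If $c'\xi=1$, taking $\eta=\xi$ shows that $\|c\|_\mu\ge1/N(\xi)$. By Proposition \ref{key}, the average $\bar c=\int c_\xi\,d\mu$ exists and satisfies $\bar c'\eta\le N(\eta)/N(\xi)$ for all $\eta\neq0$. So $\|\bar c\|_\mu\le1/N(\xi)$, and $\bar c'\xi=1$.

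(ii) The last bound on $\bar c'\eta$, with $\xi=u_i$ and $\eta=\pm u_j$, gives $|B_{ij}|\le N(u_j)/N(u_i)$. Multiplying around a cycle gives (\ref{cycle}), which is a closed condition.

Conversely, let $B$ satisfy (\ref{cycle}). Let $s_i\ge1$ be the supremum of $|B_{ii_1}B_{i_1i_2}\cdots B_{i_{k-1}i_k}|$ over all paths starting at $i$, where the empty path has value one. Deleting a cycle from a path does not decrease its value, so $s_i$ is finite. Also $|B_{ij}|s_j\le s_i$. Rescaling the coordinates by the $s_i$ reduces the problem to the case $|B_{ij}|\le1$. Multiplying $B$ by a suitable number slightly below one, we may further assume that $|B_{ij}|<1$ and that $I-B$ is invertible.

Take Example \ref{shock} with $p=1/2$, so that $\tilde\tau=1/2$. Its coefficient matrix equals $B$ at every level in $(d\epsilon,1-d\epsilon)$. At the other levels the coefficients are bounded uniformly in $\tau$ and $\epsilon$. To see this, note that the support of $V$ is a fixed finite set. Each objective is coercive, and it is affine on the cells of the fixed arrangement of hyperplanes on which the residual at a support point vanishes. So its minimizers lie in the convex hull of the vertices of that arrangement. The averaged matrix therefore tends to $B$ as $\epsilon\to0$. $\Box$

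\pf{Theorem \ref{cons}}
Let $V=(X,Y,Z)$. By the ergodic theorem, almost surely the sample means of $(c'V-a)^\pm$ converge for all rational $(a,c)$. By convexity they converge locally uniformly. On this event the sample satisfies Condition A for large $n$, and the sample objectives converge locally uniformly for every $\tau$. The limits are convex and coercive. Hence the sample minimal losses $\hat f$ and $\hat g$ converge pointwise to $f$ and $g$, and the minimizers converge at each level where the population minimizer is unique.

By (\ref{fb}) and (\ref{rev}), $|\hat\beta_{2.1}|\le\hat f(1/2)/\{\delta\hat g(1/2)\}$ on $[\delta,1-\delta]$. So $\hat\beta_{2.1}\to\beta_{2.1}$ in $L^1$ of that interval. Applying (\ref{ends}) to the sample and to the population gives
$$\limsup_{n\to\infty}\int_0^1|\hat\beta_{2.1}-\beta_{2.1}|\,d\tau\le\frac{4\{f(\delta)+f(1-\delta)\}}{g(1/2)},$$
which tends to zero with $\delta$. The reverse slope is treated in the same way. Finally, $\hat\rho_\tau$ is a continuous function of the two slopes and is bounded in modulus by the sum of their moduli, so it also converges in $L^1$. $\Box$

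\section*{References}
{\small
\refmark Ali, A., Kolter, J. Z., Tibshirani, R. J. 2016. The multiple quantile graphical model, Advances in Neural Information Processing Systems, 29.

\refmark Angrist, J., Chernozhukov, V., Fern\'andez-Val, I. 2006. Quantile regression under misspecification, with an application to the U.S. wage structure, Econometrica, 74, 539-563.

\refmark Ball, K. 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$, Studia Mathematica, 88, 69-84.

\refmark Bobkov, S. G. 2010. Convex bodies and norms associated to convex measures, Probability Theory and Related Fields, 147, 303-332.

\refmark Carlier, G., Chernozhukov, V., Galichon, A. 2017. Vector quantile regression beyond the specified case, Journal of Multivariate Analysis, 161, 96-102.

\refmark Choi, J.-E., Shin, D. W. 2018. Quantile correlation coefficient: a new tail dependence measure, arXiv:1803.06200, version of March 2018.

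\refmark Gardner, R. J., Zhang, G. 1998. Affine inequalities and radial mean bodies, American Journal of Mathematics, 120, 505-528.

\refmark Koenker, R., Bassett, G. 1978. Regression quantiles, Econometrica, 46, 33-50.

\refmark Koenker, R., Portnoy, S. 1987. L-estimation for linear models, Journal of the American Statistical Association, 82, 851-857.

\refmark Langharst, D. 2026. Convexity of radial mean bodies via an extension of Ball's bodies, arXiv:2603.14134.

\refmark Li, G., Li, Y., Tsai, C.-L. 2015. Quantile correlations and quantile autoregressive modeling, Journal of the American Statistical Association, 110, 246-261.

\refmark Mardia, K. V. 1962. Multivariate Pareto distributions, Annals of Mathematical Statistics, 33, 1008-1015.

\refmark Pr\'ekopa, A. 1973. On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged), 34, 335-343.

\refmark Zhang, F., Peng, H. 2026. Statistical inference for quantile correlation regression with bivariate outcomes, arXiv:2610.41126.
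\par}

\end{document}
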